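# Sharp Noise Calibration for the Differentially Private Parameter-Shift Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum machine learning models are trained on gradients estimated from measurement shots, and private training must decide how much Gaussian noise to add to the shot noise. The main theorem on Q-ShiftDP (Ngo et al., 2026) answers this under a Gaussian approximation and a worst-case gradient bound. In this work, we prove a calibration for the same algorithm that holds for the exact measurement statistics at every number of shots, and we match it with lower bounds. Under the same variance hypothesis, our threshold is below theirs when shots are plentiful. When shots are scarce, we show that their threshold does not ensure privacy. If each of the $K$ trainable gates dephases with probability $p$, our leading term is smaller by a factor $2\pi pK$. For noiseless circuits, we give an estimator that clips the exact gradient without learning it, so that the added variance depends on $K$ only through a logarithm.

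## 1 Introduction

Variational quantum machine learning (QML) fits the angles of a quantum circuit to data by gradient descent. The fitted angles can reveal individual training records, as the weights of a classical network can.

The usual protection is differential privacy (DP), obtained through DP-SGD (Abadi et al., 2016). With sampling rate $q$ and $T$ steps, DP-SGD uses a squared noise multiplier $C_{\rm DP}$ of order $q^2T\log(1/\delta)/\varepsilon^2$.

Quantum gradients are bounded and already random, so they might need less noise. Ngo et al. (2026) built Q-ShiftDP on this observation. Their Theorem 1 states that a noise multiplier $\sigma$ suffices when

$$\sigma^2\ge\max(0,\;C_{\rm DP}-A),\qquad A=\frac{2B\sigma_{\rm shot}^2}{N_sR^2}.\tag{1}$$

Here $B$ is the batch size, $N_s$ the number of shots, $R$ the spectral range of the observable, and $\sigma^2_{\rm shot}$ a lower bound on the variance of one shot. Their proof treats shot averages as exactly Gaussian. Sedrakyan et al. (2026) later argued that quantum noise is a poor substitute for calibrated noise, and kept the standard DP-SGD guarantee.

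In this work, we determine how much noise Q-ShiftDP needs. Let $\Gamma\le1$ bound the squared norm of the exact gradient, as a fraction of its worst-case value. For circuits with many parameters, the threshold is

$$\sigma^2\approx\Gamma\,C_{\rm DP}-\frac AK+\Theta\!\left(\frac{\sqrt{C_{\rm DP}}}{N_s\sqrt K}\right).$$

Theorem 1 proves sufficiency without a Gaussian approximation, even though the finite-shot estimate can be much longer than the exact gradient. Theorem 2 gives the lower bounds, and shows that the shot-noise credit $A$ in (1) is too large by a factor $K$. We then reduce $\Gamma$ in three ways. The variance hypothesis alone gives $\Gamma=1-4\sigma^2_{\rm shot}/R^2$. Gate noise gives $\Gamma=1/(2\pi pK)$. On any circuit, a chosen $\Gamma$ can be enforced with $\tilde O(1/\Gamma)$ extra shots per record.

## 2 Backgrounds

This section fixes the circuit model and the privacy accounting. Standard tools are stated in Appendix A, and earlier work is discussed in Appendix C.

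### 2.1 Variational Quantum Machine Learning

**Circuit Model.** A record $x$, including its label, specifies an initial state and an observable with eigenvalues in $[\lambda_{\min},\lambda_{\max}]$. Each parameter $\theta_k$ enters through one gate $e^{i\theta_kG_k}$, where $G_k$ has two eigenvalues that differ by $\Omega_k$. Channels independent of $\theta$ may be placed between the gates. Shots are independent.

The expected outcome $f_x(\theta)$ is, in each $\theta_k$, a combination of $1$, $\cos\Omega_k\theta_k$ and $\sin\Omega_k\theta_k$. This gives the parameter-shift rule

$$\partial_kf_x(\theta)=\frac{\Omega_k}2\Big[f_x\big(\theta+\tfrac{\pi}{2\Omega_k}e_k\big)-f_x\big(\theta-\tfrac{\pi}{2\Omega_k}e_k\big)\Big].$$

As in Ngo et al., every shot has variance at least $\sigma^2_{\rm shot}$, which may be zero. We write

$$R=\lambda_{\max}-\lambda_{\min},\qquad v=\sigma^2_{\rm shot}/R^2\le\tfrac14,\qquad \Delta^2=\tfrac{R^2}{4}\textstyle\sum_k\Omega_k^2 .$$

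Thus $A=2Bv/N_s$. Unless stated otherwise, all frequencies equal $\Omega$, as they do for Pauli rotations.

**Q-ShiftDP.** Each of $T$ iterations draws a uniformly random batch of $B=qN$ of the $N$ records. For every record in the batch and every $k$, it estimates both shifted values with $N_s$ shots. It sums the resulting gradient estimates, adds $\mathcal N(0,\sigma^2\Delta^2I_K)$, and divides by $B$ to obtain $\tilde g$. It then moves from $\theta$ to $\theta-\mathrm{lr}\cdot\tilde g$. We allow $\theta_0$ and every $\tilde g$ to be published.

### 2.2 Differential Privacy

**Privacy and Domination.** Two datasets are adjacent if one record is replaced. For $\beta\ge0$, let

$$H_\beta(Q\|P)=\sup_{0\le\phi\le1}\big(\mathbb E_Q\phi-\beta\,\mathbb E_P\phi\big).$$

A mechanism is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}(Q\|P)\le\delta$ for its output laws $P,Q$ on all adjacent datasets. We say that $(P',Q')$ *dominates* $(P,Q)$ *with slack* $a$ if $H_\beta(Q\|P)\le H_\beta(Q'\|P')+a$ for all $\beta\ge0$.

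**The Noise Level of DP-SGD.** Let $P_1=\mathcal N(0,1)$ and $Q_1=(1-q)\mathcal N(0,1)+q\mathcal N(\mu,1)$. The accountant for fixed-size batches (Dong et al., 2022; Zhu et al., 2022) uses a pair $(P_*,Q_*)$ with

$$H_\beta(Q_*\|P_*)=\begin{cases}H_\beta(Q_1\|P_1),&\beta\ge1,\\ H_\beta(P_1\|Q_1),&\beta<1.\end{cases}\tag{2}$$

Exact gradients of norm at most $\Delta$ correspond to $\mu=2/\sigma$. We therefore set $C_{\rm DP}=4/\mu^2$ for the largest $\mu$ with $H_{e^\varepsilon}(Q_*^{\otimes T}\|P_*^{\otimes T})\le\delta$. In upper bounds we assume $C_{\rm DP}\ge1$; otherwise it may be replaced by $1$.

For lower bounds, define $C^-_{\rm DP}$ in the same way from $(P_1^{\otimes T},Q_1^{\otimes T})$, with the inequality required in both orders. The two quantities coincide if $q=1$ or $T=1$. In general, Appendix A shows that

$$C_{\rm DP}(2\varepsilon,2\delta)\le C^-_{\rm DP}(\varepsilon,\delta)\le C_{\rm DP}(\varepsilon,\delta).\tag{3}$$

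The moments accountant of Abadi et al. is an upper bound on $C^-_{\rm DP}$. By (3), the closed form used by Ngo et al. can therefore stand in for $C_{\rm DP}$ in our upper bounds, after adjusting its unspecified constants.

## 3 Sharp Privacy Analysis of Q-ShiftDP

We first state the new calibration and its lower bounds. We then apply it to circuits with gate noise, and finally to noiseless circuits whose gradient norm is estimated from shots. Appendix B contains the proofs.

### 3.1 Proposed Calibration

Call $\Gamma$ a *gradient ratio* if $\|\nabla f_x(\theta)\|_2^2\le\Gamma\Delta^2$ for every possible record and every $\theta$. Ngo et al. use $\Gamma=1$. A variance floor already gives more, because it keeps expectations away from the ends of the spectrum.

**Lemma 1.** *For arbitrary frequencies, $|\partial_kf_x|\le\sqrt{1-4v}\,R\Omega_k/2$. Hence $1-4v$ is a gradient ratio.*

A small gradient ratio does not bound the estimate, whose norm can still reach $\Delta$. So the usual sensitivity argument cannot use it. The next lemma shows that the means nevertheless govern privacy, up to a second-order term.

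**Lemma 2 (Gaussian Domination of Shot Noise).** *Under each of $P$ and $Q$, let*

$$Y_k=\sum_{i=1}^nX_{ki}+\tau_kZ_k,\qquad k=1,\dots,K,$$

*where $X_{ki}\in[0,1]$, $Z_k\sim\mathcal N(0,1)$, and all these variables are independent. Only the laws of the $X_{ki}$ differ between $P$ and $Q$. Assume either that $\tau_k^2\ge\log(en)$ for all $k$, or that all $\tau_k=0$ and all $X_{ki}\in\{0,1\}$.*

*Let $D_k=\mathbb E_QY_k-\mathbb E_PY_k$. Let $m_k$ be the sum over $i$ of the total variation distances between the two laws of $X_{ki}$. Let $\operatorname{Var}Y_k\ge V_k$ under both laws, and put $b_k=m_k/V_k$.*

*There is a universal $c_0$ with the following property. If $a\in(0,1)$, $\Lambda=\log(eK/a)$, $\min_kV_k\ge c_0\Lambda$ and*

$$\Big(\sum_k\frac{D_k^2}{V_k}\Big)^{1/2}+c_0\big(\|b\|_2+\sqrt\Lambda\,\|b\|_\infty\big)\le\mu\le2,\tag{4}$$

*then $(\mathcal N(0,1),\mathcal N(\mu,1))$ dominates the two laws of $Y$ with slack $a$.*

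The lemma compares the entire privacy curves. Subsampling and composition therefore cost no constant factor, and we obtain our main result.

**Theorem 1 (Privacy of Q-ShiftDP).** *Let $N_s\ge1$, let $\Gamma$ be a gradient ratio, let $\delta'\in(0,1)$, and put $\Lambda=\log(eKT/\delta')$. Q-ShiftDP is $(\varepsilon,\delta+\delta')$-DP if*

$$\sigma^2\ge\max\left\{\frac{\log(2eBN_s)}{KN_s^2},\;\;\Gamma\,C_{\rm DP}-\frac AK+\mathcal E\right\},\tag{5}$$

*where, for a universal constant $c$,*

$$\mathcal E=c\left(\frac{\sqrt{(K+\Lambda)\,C_{\rm DP}}}{KN_s}+\frac{\Lambda}{KN_s^2}\right).$$

*In addition:*

*(a) If all outcomes lie in $\{\lambda_{\min},\lambda_{\max}\}$ and the second entry in (5) is at most $0$, the guarantee holds with $\sigma=0$.*

*(b) For unequal frequencies, the statement holds with $\Gamma=1-4v$, provided the explicit factors $K$ in $\mathcal E$ and in the first entry of (5) are replaced by $1$.*

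The first entry in (5) is noise on the scale of a single shot. It hides a record whose outcomes lie off the lattice of values taken by the other records. For $K\ge\Lambda^2$, the remainder is $\mathcal E=O(\sqrt{C_{\rm DP}}/(N_s\sqrt K))$. The next theorem gives the corresponding lower bounds.

**Theorem 2 (Lower Bounds).** *Fix $q,T,\varepsilon,\delta$ with $0<C^-_{\rm DP}<\infty$, and fix $v<1/4$ and $\gamma\in(0,1)$. There is $K_0$ such that the following holds for all $K\ge K_0$, $N_s\ge1$, $B=qN$ and $\Gamma\in[0,1-4v]$. If*

$$\sigma^2+\frac AK\le(1-\gamma)\max\left\{\Gamma\,C^-_{\rm DP},\;\;\frac{1-4v}{N_s}\sqrt{\frac{C^-_{\rm DP}}{32K}}\right\},\tag{6}$$

*then Q-ShiftDP is not $(\varepsilon,\delta)$-DP on some two-qubit circuit with variance floor $vR^2$ and gradient ratio $\Gamma$, for $\theta_0=0$ and all small enough learning rates.*

When $q=1$ or $T=1$, the first two terms of the calibration thus have the exact constants. In general they are optimal up to the classical gap in (3). The remainder has the right order even for circuits with zero gradient, because a record can be recognized by the variance of its shots.

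**Relation to (1).** Take $0<v<1/4$ and $\Gamma=1-4v$, so that nothing is assumed beyond the variance floor.

- If $N_s>B/(2C_{\rm DP})$, the second entry of (5) lies below (1) by at least $4v\big(C_{\rm DP}-B/(2N_s)\big)-\mathcal E$. Both $\mathcal E$ and the first entry vanish as $K$ or $N_s$ grows.
- If $N_s<B/(2C_{\rm DP})$, then (1) permits $\sigma^2<(1-4v)C_{\rm DP}$. For $q=1$ or $T=1$, Theorem 2 rules this out when $K$ is large.

A larger constant in $C_{\rm DP}$ does not repair (1). Take $q=T=1$ and any $N_s$, increase $B$ until (1) permits $\sigma=0$, and let $K$ grow. The second circuit in the proof of Theorem 2 then violates privacy. That circuit ignores $\theta$, and $\theta_1/\mathrm{lr}\to-\tilde g$ as $\mathrm{lr}\to\infty$. For large learning rates, the violation therefore appears in the final parameters under any initialization. It originates in the proof of Lemma 3 of Ngo et al., which sums the variances of the $K$ coordinates and uses the total as the variance of each one.

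### 3.2 Gradient Norm under Noisy Environment

Ngo et al. consider one depolarizing channel at the end of the circuit. Errors at individual gates have a much larger effect on privacy, since they remove the dimension from the gradient bound.

Say that the gates *dephase with probability* $p\in(0,1/2)$ if each trainable gate is followed, independently with probability $p$, by $e^{i\pi G_k/\Omega}$. For a Pauli rotation, this is the Pauli error along its own axis. Any further noise independent of $\theta$ is allowed.

**Theorem 3.** *If the gates dephase with probability $p$, then $\|\nabla f_x\|_2^2\le R^2\Omega^2/(8\pi p)$. Hence $1/(2\pi pK)$ is a gradient ratio. This is optimal up to a universal factor for $1/(4K)\le p\le1/4$. Single-qubit rotations followed by single-qubit depolarizing noise of strength $\alpha>0$ satisfy the hypothesis with $p=\alpha/4$.*

Substituting into Theorem 1 gives the following.

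**Corollary 1.** *If the gates dephase with probability $p$ and $K\ge\Lambda^2$, then Q-ShiftDP is $(\varepsilon,\delta+\delta')$-DP with*

$$\sigma^2=\frac{C_{\rm DP}}{2\pi pK}+O\left(\frac{\sqrt{C_{\rm DP}}}{N_s\sqrt K}+\frac{\log(2eBN_s)}{KN_s^2}\right).$$

This tends to zero as the circuit grows, whereas (1) does not depend on $K$. It needs no variance floor and no change to the algorithm.

### 3.3 Estimation of the Gradient Norm by Samples

A noiseless circuit may have small gradients on typical records without admitting a small gradient ratio. The classical remedy is to clip at a level $\Delta_0\ll\Delta$. However, shot noise contributes at least $2v\Delta^2/N_s$ to the mean squared norm of each estimate. For constant $v$, bringing this below $\Delta_0^2$ takes order $K\Delta^2/\Delta_0^2$ shots per record.

By Lemma 2, it is enough to clip the mean. The clipping factor can be found with about $K$ times fewer shots, by shifting all parameters at once in random directions.

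**Lemma 3.** *Let $0<\Delta_0\le\Delta$, $\Gamma=\Delta_0^2/\Delta^2$ and $a\in(0,1)$. For any record $x$ and any $\theta$, one can use $O(\Gamma^{-1}\log(2/\Gamma)\log(2/a))$ shots to compute $\kappa\in[0,1]$ such that, with probability at least $1-a$,*

$$\min\Big\{1,\frac{\Delta_0}{2\|\nabla f_x(\theta)\|_2}\Big\}\le\kappa\le\min\Big\{1,\frac{\Delta_0}{\|\nabla f_x(\theta)\|_2}\Big\}.$$

Below, a *normalized outcome* is an outcome mapped affinely from $[\lambda_{\min},\lambda_{\max}]$ onto $[-1,1]$.

**Algorithm 1: Mean-clipped estimate for one record.**

1. Compute $\kappa$ by Lemma 3, with $a=\delta'/(3T)$.
2. For each $k$, repeat the following $2N_s$ times. Draw a uniform sign $s$. Take one shot at $\theta+s\frac{\pi}{2\Omega}e_k$, with normalized outcome $o$. Record a bit that equals $1$ with probability $(1+\kappa so)/2$.
3. Return the vector with coordinates $\frac{R\Omega}{2N_s}(n_k-N_s)$, where $n_k$ counts the ones recorded for $k$.

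The law of each bit depends only on the clipped gradient. This removes the separate leakage through the variance found in Theorem 2.

**Theorem 4.** *Let $\gamma\in(0,1]$, and let $\Lambda$ be as in Theorem 1. For every circuit and every $N_s\ge1$, Q-ShiftDP with the estimates of Algorithm 1 is $(\varepsilon,\delta+\delta')$-DP if*

$$\sigma^2\Delta^2\ge\max\left\{\frac{R^2\Omega^2\log(2eBN_s)}{4N_s^2},\;\;(1+\gamma)\Delta_0^2\,C_{\rm DP}-\frac{B\Omega^2\sigma^2_{\rm shot}}{2N_s}+\frac{cR^2\Omega^2\Lambda}{\gamma N_s^2}\right\},$$

*where $c$ is universal. Given the batch and its clipping factors, $\tilde g$ is unbiased for $B^{-1}\sum_x\kappa_x\nabla f_x$, with mean squared error at most $\Delta^2/(2BN_s)+K\sigma^2\Delta^2/B^2$.*

For $\Delta_0^2=\Delta^2/K$, the main condition reads $K\sigma^2\ge(1+\gamma)C_{\rm DP}-A+O(\Lambda/(\gamma N_s^2))$. This has the form of (1), with the full credit $A$ and $K$ times less injected variance.

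## 4 Comparison to Existing Calibrations

We report no experiments. The table compares the injected variance $\sigma^2\Delta^2$ per coordinate, in units where $R\Omega=2$ and so $\Delta^2=K$. It omits the shot-noise credit, and $\tilde O$ hides logarithms.

| Calibration | Injected variance | Shots per record |
|---|---|---|
| Worst-case bound of Ngo et al. | $KC_{\rm DP}$ | $2KN_s$ |
| Theorem 1, variance floor | $(1-4v)KC_{\rm DP}+\tilde O(\sqrt{KC_{\rm DP}}/N_s)$ | $2KN_s$ |
| Corollary 1, gate noise | $C_{\rm DP}/(2\pi p)+\tilde O(\sqrt{KC_{\rm DP}}/N_s)$ | $2KN_s$ |
| Clipping the estimate at its root mean squared norm | at least $(\lVert\nabla f_x\rVert_2^2+2vK/N_s)\,C_{\rm DP}$ | $2KN_s$ |
| Theorem 4 | $(1+\gamma)\Delta_0^2C_{\rm DP}+\tilde O(1/(\gamma N_s^2))$ | $2KN_s+\tilde O(K/\Delta_0^2)$ |

The privacy term in the mean squared error of $\tilde g$ is $K/B^2$ times the middle column, so it improves by the same factors.

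## 5 Conclusion

The noise that Q-ShiftDP needs is governed by the norm of the exact gradient, the shot variance per coordinate, and a leakage through the variance of the shots. We proved this for the exact measurement statistics, with matching lower bounds, and used it to reduce the dependence on the number of parameters. We have not computed the universal constant in the remainder. Bounds on $v$ or $p$, when used, must hold for all possible records. For $T>1$, our lower bounds concern the published gradients and not only the last iterate.

## References

- M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.
- N. Agarwal et al. cpSGD: Communication-efficient and differentially-private distributed SGD. *NeurIPS*, 2018.
- B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
- Z. Bu et al. Fast and memory efficient differentially private-SGD via JL projections. *NeurIPS*, 2021.
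- W.-N. Chen, A. Özgür, P. Kairouz. The Poisson binomial mechanism for secure and private federated learning. arXiv:2207.09916, 2022.
- R. Demkowicz-Dobrzański, J. Kołodyński, M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nature Communications* 3, 2012.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B* 84, 2022.
- W. Feller. Generalization of a probability limit theorem of Cramér. *Trans. AMS* 54, 1943.
- K. Ju et al. Harnessing inherent noises for privacy preservation in quantum machine learning. arXiv:2312.11126, 2023.
- J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete* 32, 1975.
- Y. Li et al. Differential privacy preserving quantum computing via projection operator measurements. arXiv:2312.08210, 2023.
- H. M. Ngo, N. Hoang-Xuan, Q. Nguyen, N. Do, I. Shin, M. T. Thai. Q-ShiftDP: A differentially private parameter-shift rule for quantum machine learning. arXiv:2602.02962, 2026.
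- M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV* 23, 1914.
- H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.
- T. Sedrakyan, F. Grosshans, E. Kashefi. Private training in quantum machine learning. arXiv:2606.29293, 2026.
- R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum* 4, 2020.
- W. Watkins, S. Y.-C. Chen, S. Yoo. Quantum machine learning with differential privacy. *Scientific Reports* 13, 2023.
- D. Wierichs, J. Izaac, C. Wang, C. Y.-Y. Lin. General parameter-shift rules for quantum gradients. *Quantum* 6, 2022.
- Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. *AISTATS*, 2022.

# Supplementary Materials

## A Additional Backgrounds

Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $I=\Phi'\circ\Phi^{-1}$. Below, $c$, $C$ and implied constants are positive and universal, and may change between lines.

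**Composition.** Dominating pairs multiply under adaptive composition, and their slacks add. For two steps with outputs $y_1,y_2$,

$$H_\beta(Q\|P)=\mathbb E_{y_1\sim Q}\,H_{\beta P(y_1)/Q(y_1)}\big(Q(\cdot\mid y_1)\,\|\,P(\cdot\mid y_1)\big).$$

So the second step can be replaced by its dominating pair at the cost of its slack. The steps are then independent, and the first can be replaced in the same way. Induction gives the general case. Without slack, this is the composition theorem of Zhu et al. (2022).

**Subsampling.** Balle et al. (2018) prove the following for $\beta\ge1$. If a mechanism has $H_\beta\le h$ on all adjacent batches, then running it on a uniformly random batch gives $H_{1+q(\beta-1)}\le qh$ on adjacent datasets. Directly from the definition,

$$H_{1+q(\beta-1)}(Q_1\|P_1)=qH_\beta(\mathcal N(\mu,1)\|\mathcal N(0,1)),\qquad H_\beta(Q\|P)=1-\beta+\beta H_{1/\beta}(P\|Q).$$

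Suppose the Gaussian pair dominates all adjacent batches with slack $a$. Then $(P_*,Q_*)$ dominates the subsampled step with slack $a$: the first identity handles orders at least $1$, and the second handles the rest. Composition now gives our accounting rule.

**Fact A.** *Suppose that, for every $\theta$ and all adjacent batches, one iteration is dominated with slack $a$ by the Gaussian pair with $\mu=2/\sqrt{C_{\rm DP}}$. Then $T$ iterations are $(\varepsilon,\delta+Ta)$-DP.*

**Proof of (3).** The pair $(P_1,Q_1)$ arises from a subsampled Gaussian mechanism. So $(P_*,Q_*)$ dominates it in both orders, which gives the right inequality. By (2) and data processing, $(P_1\otimes Q_1,\,Q_1\otimes P_1)$ dominates $(P_*,Q_*)$. At the value of $\mu$ defining $C^-_{\rm DP}$, its $T$-th power is a product of two $(\varepsilon,\delta)$-indistinguishable pairs. Basic composition gives the left inequality. ∎

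**Cramér's Theorem (Feller, 1943).** Let $\bar Y$ be a standardized sum of independent variables, each within distance $1$ of its mean, with total variance $W\ge C$. For $0\le y\le c\sqrt W$,

$$\Pr(\bar Y>y)=\bar\Phi(y)\exp\!\big(O((1+y^3)/\sqrt W)\big).\tag{7}$$

The same holds for $-\bar Y$ and for non-strict inequalities. The sum may also contain a Gaussian term, since that is a limit of sums of small bounded variables.

**Riesz's Formula (Riesz, 1914; Wierichs et al., 2022).** A trigonometric polynomial $g$ of degree at most $J$ satisfies

$$g'(0)=\sum_{l=1}^{2J}w_l\,g(u_l),\qquad u_l=\frac{(2l-1)\pi}{2J},\qquad w_l=\frac{(-1)^{l-1}}{4J\sin^2(u_l/2)},\tag{8}$$

and $\sum_l|w_l|=J$.

## B Proofs

### B.1 Proof of Lemma 1

Rescale outcomes to $[0,1]$. A variable in this interval with mean $r$ has variance at most $r(1-r)$. Hence $r(1-r)\ge v$, that is, $|r-\frac12|\le\frac12\sqrt{1-4v}$. The two shifted means differ by at most $\sqrt{1-4v}$, and the parameter-shift rule gives the claim. ∎

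### B.2 Proof of Lemma 2

For $s\in[0,1]$, give each $X_{ki}$, independently, the mixture of its $P$-law and its $Q$-law with weights $1-s$ and $s$. We show that the score of this path is Gaussian up to a small error.

In Steps 1–3, fix $s\in(0,1)$ and one coordinate, and drop the index $k$. A dot denotes $\partial_s$. Variance is concave under mixing, so $W:=\operatorname{Var}Y\ge V$. Also $|D|\le m$. Put $\bar Y=(Y-\mathbb EY)/\sqrt W$. Let $\varrho$ be the density of $Y$, or its mass function in the binary case.

**Step 1: Tilting.** Let $\Psi(t)=\log\mathbb Ee^{t(Y-\mathbb EY)}$. The third central moment of a variable in $[0,1]$ is at most its variance in absolute value. Applying this under the exponential tilt gives $|\Psi'''|\le\Psi''$, so

$$We^{-|t|}\le\Psi''(t)\le We^{|t|}.$$

In particular $\Psi(t)\le Wt^2$ for $|t|\le1$, which gives

$$\Pr(|\bar Y|>r)\le2e^{-r^2/4}\qquad(0\le r\le2\sqrt W).\tag{9}$$

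Let $y=\mathbb EY+\bar y\sqrt W$ with $|\bar y|\le\sqrt W/10$, where $y$ is an integer in the binary case. The bounds on $\Psi''$ give a solution $t$ of $\Psi'(t)=\bar y\sqrt W$ with

$$|t|\le2|\bar y|/\sqrt W\le\tfrac15,\qquad t=\bar y/\sqrt W+O(\bar y^2/W).\tag{10}$$

**Step 2: The score.** Let $M(z)=\mathbb Ee^{zY}=e^{\tau^2z^2/2}\prod_iM_i(z)$, where $M_i(z)=\mathbb Ee^{zX_i}$. For $z=t+\mathrm iu$, define

$$\chi(u)=e^{-\mathrm iuy}M(z)/M(t),\qquad\chi_1(u)=e^{-\mathrm iuy}\dot M(z)/M(t).$$

Fourier inversion gives $\dot\varrho(y)/\varrho(y)=\int\chi_1\big/\int\chi$. The integrals run over $\mathbb R$, or over $[-\pi,\pi]$ in the binary case. Here $\chi$ is the characteristic function of the centered tilted sum, whose variance $W_t=\Psi''(t)$ is comparable to $W$.

Let $X\in[0,1]$ have variance $w$, and let $X'$ be an independent copy. For $|u|\le\pi$,

$$|\mathbb Ee^{\mathrm iuX}|^2=\mathbb E\cos\big(u(X-X')\big)\le1-4wu^2/\pi^2 .$$

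Omitting one summand lowers the variance by at most $1/4$. Moreover, $|\dot M_i(z)|/M_i(t)$ is at most $C$ times the $i$-th total variation distance. Therefore

$$|\chi(u)|\le e^{-cWu^2},\qquad|\chi_1(u)|\le Cme^{-cWu^2}\qquad(|u|\le\pi).$$

For $|u|>\pi$, the same bounds hold with $e^{-\tau^2u^2/2}$ in place of $e^{-cWu^2}$. In that case $\tau^2\ge\log(en)$, so $W\le\tau^2+n\le2e^{\tau^2}$. Hence the whole range $|u|>1/4$ contributes $O(W^{-3/2})$ to $\int\chi$ and $O(mW^{-3/2})$ to $\int\chi_1$.

For $|u|\le1/4$ we have $|z|\le1/2$. Then $|M_i(z)-1|\le e^{|z|}-1<2/3$, so $1/M_i(z)=1+O(|z|)$. Expanding the exponential in $\dot M_i$ gives

$$\chi_1(u)=\chi(u)\sum_i\frac{\dot M_i(z)}{M_i(z)}=\chi(u)\big(Dz+O(m|z|^2)\big).$$

A centered factor of $\chi$ with variance $w$ differs from $e^{-wu^2/2}$ by $O(w|u|^3)$. Replacing the factors one at a time yields

$$\big|\chi(u)-e^{-W_tu^2/2}\big|\le CW|u|^3e^{-cWu^2}.$$

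Consequently $\int\chi\ge cW^{-1/2}$ once $c_0$ is large. Over $|u|\le1/4$, both $\int u\chi$ and $\int u^2|\chi|$ are $O(W^{-3/2})$. The ratio of the two Fourier integrals is thus $Dt+O(m(t^2+1/W))$. By (10),

$$\frac{\dot\varrho(y)}{\varrho(y)}=\frac{D\bar y}{\sqrt W}+O\Big(\frac mW(1+\bar y^2)\Big).\tag{11}$$

**Step 3: Coupling to a Gaussian.** Use the quantile coupling to construct $\xi\sim\mathcal N(0,1)$ such that, whenever $\bar Y=r$,

$$\Pr(\bar Y>r)\le\bar\Phi(\xi)\le\Pr(\bar Y\ge r).$$

Let $\mathcal G=\{|\bar Y|\le c_1\sqrt W\}$. For $0\le r\le c_1\sqrt W$, put $\eta=C_1(1+r^2)/\sqrt W$. We choose $C_1$ large, then $c_1\le1/10$ small and $c_0$ large, so that (7) applies and $\eta\le(1+r)/2$. The Gaussian hazard rate is at least $c(1+r)$ on $[r-\eta,r+\eta]$. So (7) places both probabilities above between $\bar\Phi(r+\eta)$ and $\bar\Phi(r-\eta)$. Negative $r$ is symmetric. Hence $|\xi-\bar Y|\le C_1(1+\bar Y^2)/\sqrt W$ on $\mathcal G$.

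Define $\rho=\dot\varrho(Y)/\varrho(Y)-D\xi/\sqrt W$, which has mean zero. By (11),

$$|\rho|\le Cb\,(1+\bar Y^2)\quad\text{on }\mathcal G.\tag{12}$$

Outside $\mathcal G$, use the product rule. It bounds $|\dot\varrho|$ by a positive combination, of total weight $2m$, of laws obtained from that of $Y$ by changing one summand. Each of these can be coupled to within distance $1$ of $Y$. Applying (9) to them, and Cauchy–Schwarz to the term with $\xi$, gives

$$\mathbb E[\,|\rho|\,;\mathcal G^c\,]\le Cme^{-cW}.\tag{13}$$

**Step 4: All coordinates.** Perform these couplings independently for each $k$. The score of the vector $Y$ is

$$\sum_k\frac{D_k\xi_k}{\sqrt{W_k}}+U+U',\qquad U=\sum_k\big(\rho_k1_{\mathcal G_k}-\mathbb E[\rho_k1_{\mathcal G_k}]\big).$$

By (13) and $\mathbb E\rho_k=0$, we have $\mathbb E|U'|\le C\sum_km_ke^{-cV_k}$. By (9) and (12), the summands of $U$ are independent, centered and sub-exponential with norms $O(b_k)$. Thus

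$$\log\mathbb Ee^{hU}\le Ch^2\|b\|_2^2\qquad(|h|\le c/\|b\|_\infty).$$

Fix a test $\phi(Y)\in[0,1]$, and let $F(s)=\mathbb E_s\phi$. Then $F'$ is the expectation of $\phi$ times the score. Suppose $0<F\le1/2$ and put $\ell=\log(1/F)$.

By the Neyman–Pearson lemma, $|\mathbb E[\phi\xi]|\le I(F)$ for any standard normal $\xi$. The Gaussian part of the score therefore contributes at most $(\sum_kD_k^2/V_k)^{1/2}I(F)$ to $|F'|$.

Jensen's inequality under the weight $\phi/F$ gives $h\,\mathbb E[\phi U]/F\le\ell+\log\mathbb Ee^{hU}$. Optimizing over $h$ of either sign, and using $I(F)\ge cF\sqrt\ell$, we get

$$|\mathbb E[\phi U]|\le CF\big(\|b\|_2\sqrt\ell+\|b\|_\infty\ell\big)\le C\,I(F)\big(\|b\|_2+\sqrt\ell\,\|b\|_\infty\big).$$

Set $r_0=2+\sqrt{2\log(2/a)}$ and $F_0=\Phi(-r_0)$, so that $\log(1/F_0)=O(\Lambda)$. Since $V_k\ge c_0\Lambda$, a large $c_0$ ensures

$$\mathbb E|U'|\le CK\|b\|_\infty\max_kV_ke^{-cV_k}\le\|b\|_\infty I(F_0).$$

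For $F>1/2$, apply the same bounds to $1-\phi$. By (4), we conclude that $|F'|\le\mu I(F)$ whenever $F_0\le F\le1-F_0$.

**Step 5: Integration.** Let $r(s)$ be $\Phi^{-1}(F(s))$ clipped to $[-r_0,r_0]$. By Step 4, $r$ is $\mu$-Lipschitz. Since $\mu\le2$,

$$F(1)\le\Phi(r(0)+\mu)+F_0\le\Phi\big(\Phi^{-1}(F(0))+\mu\big)+\Phi(2-r_0)+F_0 .$$

The last two terms sum to at most $a$. The first is the power of the best test of level $F(0)$ between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Subtracting $\beta F(0)$ and taking the supremum over $\phi$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Fix $\theta$ and two batches that differ in one record, $x$ against $x'$. Rescale the outcomes to $[0,1]$, and replace each outcome $X$ of a negative shift by $1-X$. Then $\tilde g_k=\frac{R\Omega_k}{2BN_s}(Y_k-BN_s)$, where $Y$ has the form in Lemma 2 with

$$n=2BN_s,\qquad\tau_k=\frac{2N_s\sigma\Delta}{R\Omega_k},\qquad m_k\le2N_s,\qquad D_k=\frac{2N_s}{R\Omega_k}\big(\partial_kf_{x'}-\partial_kf_x\big).$$

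Put $\mu=2/\sqrt{C_{\rm DP}}\le2$, $a=\delta'/T$ and $\bar\sigma^2=\sigma^2+A/K$. We use the following implication for $\alpha,\eta\ge0$, which comes from $\alpha\sqrt V\le(\alpha^2+V)/2$:

$$V\ge\alpha^2+2\eta\quad\Longrightarrow\quad\frac{\alpha}{\sqrt V}+\frac{\eta}{V}\le1.\tag{14}$$

With equal frequencies, $\tau_k^2=KN_s^2\sigma^2$. This is at least $\log(en)$ by the first entry of (5). Every coordinate has variance at least

$$V=\tau_k^2+nv=KN_s^2\bar\sigma^2 .$$

Also $\|D\|_2\le2N_s\sqrt{K\Gamma}$. The left side of (4) is therefore at most $\mu(\alpha/\sqrt V+\eta/V)$, where

$$\alpha^2=KN_s^2\,\Gamma C_{\rm DP},\qquad\eta=c_0N_s\big(\sqrt K+\sqrt\Lambda\big)\sqrt{C_{\rm DP}} .$$

For large enough $c$, the second entry of (5) gives $V\ge\alpha^2+2\eta$ and $V\ge c_0\Lambda$. Lemma 2 and Fact A finish the proof. Part (a) is identical, using the binary case of Lemma 2.

For part (b), let $\omega_k=\Omega_k^2/\sum_j\Omega_j^2$ and take $V_k=N_s^2(\sigma^2/\omega_k+A)$. By concavity,

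$$\sum_k\frac{N_s^2}{V_k}=\sum_k\frac{\omega_k}{\sigma^2+A\omega_k}\le\frac1{\bar\sigma^2}.$$

Put $V=N_s^2\bar\sigma^2$. Then $V_k\ge V$ and $\|b\|_1\le2N_s/V$. Lemma 1 gives $|D_k|\le2N_s\sqrt\Gamma$, so $\sum_kD_k^2/V_k\le4N_s^2\Gamma/V$. Finally, $\tau_k^2\ge N_s^2\sigma^2$. These are the preceding estimates with $K=1$, and the same argument applies. ∎

### B.4 Proof of Theorem 2

At learning rate $0$, the law of the published gradients is continuous in the learning rate, in total variation. It thus suffices to find a violation at learning rate $0$, where the iterations are independent. Increasing $\sigma$ is then post-processing, so we may raise $\bar\sigma^2=\sigma^2+A/K$ to any larger value.

One dataset consists of $N$ copies of a record $x$. In the other, one copy is replaced by $x'$, which enters each batch with probability $q$. We keep the notation $Y_k$ and $V=KN_s^2\bar\sigma^2$ from B.3.

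Consider any sequence of admissible parameters with $K\to\infty$. We give a statistic that converges in law to $\mathcal N(0,1)$ when $x'$ is absent, and to $\mathcal N(\mu,1)$ when it is present, with $\mu>2/\sqrt{C^-_{\rm DP}}$. The $T$ statistics then converge to $P_1^{\otimes T}$ and $Q_1^{\otimes T}$. Privacy inequalities pass to weak limits, because they can be tested on continuous functions. So privacy cannot hold along any such sequence, which gives a uniform $K_0$.

Both circuits apply $K$ gates $e^{i\theta_k\mathsf X/2}$ to the first qubit, where $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices. Outcomes lie in $[-1,1]$, so $R=2$.

**First circuit.** Suppose the first entry in (6) is the larger, and set $\bar\sigma^2=(1-\gamma)\Gamma C^-_{\rm DP}$. Since $\Gamma+4v\le1$, there is a two-valued variable in $[-1,1]$ with mean $\sqrt\Gamma$ and variance $4v$. To obtain it, contract a random sign of mean $\sqrt\Gamma$ toward that mean. Realize it by an observable $O'$ on the second qubit, and measure $\mathsf Y\otimes O'$.

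The first qubit starts in $|1\rangle$ for $x$ and in $|0\rangle$ for $x'$. The costs are $\mp\sqrt\Gamma\sin(\sum_k\theta_k)$, so $\Gamma$ is a gradient ratio. Every shot has variance at least $4v$, with equality at the shifts of $\theta=0$.

Hence $\sum_kY_k$ has variance exactly $KV$, and the presence of $x'$ raises its mean by $2KN_s\sqrt\Gamma$. Because the first entry is the larger, $KV\to\infty$. The central limit theorem for bounded summands gives the required limits, with

$$\mu=\frac{2\sqrt\Gamma}{\bar\sigma}=\frac2{\sqrt{(1-\gamma)C^-_{\rm DP}}}.$$

**Second circuit.** Suppose $\bar\sigma^2$ is at most $1-\gamma$ times the second entry, and raise it to that value. Measure $\mathsf Z$ on the second qubit, prepared so that the outcome has variance $4v$ for $x$ and variance $1$ for $x'$. All gradients vanish.

The $Y_k$ are independent and identically distributed with mean $BN_s$. Their variance is $V$ without $x'$, and $V+N_s(1-4v)/2$ with it. Here $V$ is a fixed multiple of $N_s\sqrt K$. So $V\to\infty$, and the ratio of the two variances tends to $1$. The standardized $Y_k$ have fourth moments tending to $3$ and bounded sixth moments. Lyapunov's theorem, applied to

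$$\frac{1}{V\sqrt{2K}}\sum_k\big((Y_k-BN_s)^2-V\big),$$

gives the required limits, with

$$\mu=\frac{(1-4v)N_s\sqrt K}{2\sqrt2\,V}=\frac{2}{(1-\gamma)\sqrt{C^-_{\rm DP}}}.\qquad∎$$

### B.5 Proof of Theorem 3

Let $f^0$ be the cost with the dephasing errors removed, centered so that $|f^0|\le R/2$. An error at gate $k$ adds $\pi/\Omega$ to $\theta_k$. Averaging over it multiplies the harmonics $e^{\pm\mathrm i\Omega\theta_k}$ by $1-2p$. Gaussian noise of variance $h^2$ in the angle has the same effect when $e^{-h^2\Omega^2/2}=1-2p$, and no other nonconstant harmonics occur. So, up to an additive constant,

$$f_x(\theta)=\mathbb Ef^0(\theta+h\zeta),\qquad\zeta\sim\mathcal N(0,I_K),\qquad h^2\Omega^2\ge4p.$$

For a unit vector $u$, Gaussian integration by parts gives

$$\langle\nabla f_x,u\rangle=\frac1h\,\mathbb E\big[f^0(\theta+h\zeta)\langle\zeta,u\rangle\big]\le\frac{R}{h\sqrt{2\pi}} .$$

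This proves the bound.

For optimality, let $k_0=\lfloor1/(4p)\rfloor$ of the gates $e^{i\theta_k\mathsf X/2}$ act on a qubit prepared in $|0\rangle$ and measured in $\mathsf Y$. The other gates act elsewhere. The cost is $(1-2p)^{k_0}\sin\sum_{k\le k_0}\theta_k$. Since $(1-2p)^{k_0}\ge1/2$, its squared gradient norm at $0$ is at least $k_0/4\ge1/(32p)$.

For depolarizing noise, take the rotation axis to be $\mathsf Z$. The channel scales the Bloch vector by $1-\alpha$. It equals dephasing with $p=\alpha/4$ followed by the map with scalings $(l,l,1-\alpha)$, where $l=(1-\alpha)/(1-\alpha/2)$. That map is a Pauli channel because $2l\le2-\alpha$. ∎

### B.6 Proof of Lemma 3

Draw $\zeta\sim\mathcal N(0,I_K)$. Let $\psi(t)$ be the expected normalized outcome at $\theta+t\zeta/(\Omega\sqrt K)$. Then

$$\psi'(0)=\langle\nabla f_x,\zeta\rangle/\Delta\sim\mathcal N(0,\nu^2),\qquad\nu=\|\nabla f_x\|_2/\Delta .$$

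**Polynomial approximation.** Iterating the parameter-shift rule bounds every $j$-th partial derivative of the normalized cost by $\Omega^j$. Thus $\psi^{(j)}(0)$ is a sum of monomials $\zeta_{k_1}\cdots\zeta_{k_j}$ with coefficients of size at most $K^{-j/2}$. Every Gaussian monomial has nonnegative expectation, so

$$\mathbb E\,\psi^{(j)}(0)^2\le\mathbb E\Big(K^{-1/2}\sum_k\zeta_k\Big)^{2j}=(2j-1)!!\le2^jj!\,.$$

Let $\psi_J$ be the Taylor polynomial of degree $J$ of the entire function $\psi$, and put $h=\sqrt J/5$. Using $j!\ge(j/e)^j$,

$$\mathbb E\sup_{|t|\le h}|\psi(t)-\psi_J(t)|\le\sum_{j>J}\Big(\frac{2eh^2}{j}\Big)^{j/2}\le2^{-J}.$$

**One direction.** Applying (8) to $\psi_J(h\sin u)$ gives $\psi'(0)=h^{-1}\sum_lw_l\psi_J(h\sin u_l)$. Draw $l$ with probability $|w_l|/J$, take one shot at $t=h\sin u_l$, and multiply the normalized outcome by $\operatorname{sign}(w_l)J/h$. Let $\hat d$ be the average of $L$ such values, all with the same $\zeta$. Since $J/h=5\sqrt J$,

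$$\mathbb E|\hat d-\psi'(0)|\le5\sqrt J\,\big(2^{-J}+L^{-1/2}\big).$$

Choose $J=O(\log(2/\Gamma))$ and $L=O(J/\Gamma)$ so that this is at most $10^{-4}\sqrt\Gamma$. By Markov's inequality, the error exceeds $0.01\sqrt\Gamma$ with probability at most $0.01$.

**The median.** A standard normal $\xi$ has $\Pr(|\xi|\ge0.51)>0.6$ and $\Pr(|\xi|\le0.98)>0.6$. Let $\hat\nu$ be the median of $|\hat d|$ over $O(\log(2/a))$ independent directions. By Hoeffding's inequality, with probability at least $1-a$,

$$0.51\nu-0.01\sqrt\Gamma\le\hat\nu\le0.98\nu+0.01\sqrt\Gamma .$$

Return $\kappa=\min\{1,\sqrt\Gamma/(2\hat\nu)\}$. If $\nu>\sqrt\Gamma$, then $\hat\nu\ge\nu/2$, which gives the upper bound on $\kappa$. In all cases $\hat\nu\le\max\{\nu,\sqrt\Gamma/2\}$, which gives the lower bound. ∎

### B.7 Proof of Theorem 4

Fix $\theta$ and adjacent batches differing in $x$ and $x'$. Put $\Gamma=\Delta_0^2/\Delta^2$, $\mu=2/\sqrt{C_{\rm DP}}$, $a=\delta'/(3T)$ and $\Lambda'=\log(eK/a)=O(\Lambda)$. Draw the clipping factors of all $B+1$ records involved, and condition on them. Except with probability $2a$, both $\kappa_x\nabla f_x$ and $\kappa_{x'}\nabla f_{x'}$ have norm at most $\Delta_0$.

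The bits are now independent. Those of record $x$ and coordinate $k$ have mean $\frac12+\kappa_x\partial_kf_x/(R\Omega)$. By Lemma 1, every bit has variance at least $v$. So $Y$, $\tau_k$ and $V=KN_s^2\bar\sigma^2$ are as in B.3, and the first entry of the hypothesis gives $\tau_k^2\ge\log(en)$.

The total variation distance between two bits is the difference of their means. Hence $m_k=|D_k|$. Outside the exceptional event, $\|D\|_2\le\mu\alpha$ with $\alpha^2=KN_s^2\Gamma C_{\rm DP}$. By (14), condition (4) follows from

$$V\ge\alpha^2+4c_0\sqrt{\Lambda'}\,\alpha .$$

The right side is at most $(1+\gamma)\alpha^2+4c_0^2\Lambda'/\gamma$. The second entry of the hypothesis gives $V\ge(1+\gamma)\alpha^2+4c\Lambda/\gamma$. For large $c$, this implies both the displayed inequality and $V\ge c_0\Lambda'$.

Lemma 2 gives conditional domination with slack $a$. Since $H_\beta$ is jointly convex and at most $1$, averaging over the clipping factors gives slack $3a$. Fact A proves privacy.

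Unbiasedness follows from the means of the bits. Each coordinate of a record's estimate has variance at most $R^2\Omega^2/(8N_s)$. Summing over coordinates, averaging over the batch and adding the Gaussian variance gives the error bound. ∎

## C Related Works

### C.1 Differential Privacy in Classical Machine Learning

Our accounting follows Balle et al. (2018), Dong et al. (2022) and Zhu et al. (2022). Agarwal et al. (2018) analyze binomial noise that is independent of the data. The closest predecessor of Lemma 2 is the Poisson binomial mechanism of Chen et al. (2022). They bound the Rényi divergence of sums of data-dependent bits up to constant factors, and Algorithm 1 uses their idea of encoding a value in the bias of a bit. Lemma 2 treats arbitrary bounded outcomes together with Gaussian noise, has leading constant one, and isolates the leakage through the variance.

Its proof combines classical tilting with the quantile coupling of Komlós et al. (1975). The device of bounding the derivative of $\Phi^{-1}(F)$ appears in randomized smoothing (Salman et al., 2019), as does the gradient bound for Gaussian averages used in B.5. Bu et al. (2021) estimate clipping factors from exact random directional derivatives. Lemma 3 does so from single-shot outcomes.

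### C.2 Differential Privacy in Quantum Setting

Watkins et al. (2023) apply DP-SGD to variational circuits. Ju et al. (2023), Li et al. (2023) and Ngo et al. (2026) use shot noise for privacy through a normal approximation. The Q-ShiftDP algorithm, the bound $\Delta$ and the form of the credit $A$ are due to Ngo et al. Sedrakyan et al. (2026) bound the clipping bias using a worst-case gradient norm of the same order as $\Delta$.

The mechanism behind Theorem 3 is familiar in quantum metrology, where local noise destroys Heisenberg scaling (Demkowicz-Dobrzański et al., 2012). Sampling the sign of the shift is due to Sweke et al. (2020). Lemma 2 is what converts a bound on the exact gradient into a privacy guarantee at a finite number of shots.
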